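# The complexity of the Mountain Pass Theorem in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

The Mountain Pass Theorem turns a local test into a global guarantee: a smooth objective that falls away toward the boundary of its domain and has two strict local maxima must have a stationary point of another kind. Larsson and Ugander used it to justify an EM algorithm for sparse mixture models, and proposed it as a general tool for learning theory. We determine how hard it is to find the promised point for functions on a square whose gradient points inward along the boundary. The function is given by a program, with derivative bounds and tolerance written in binary. The problem is complete for PPADS ∩ CPLS, where CPLS is colored polynomial local search. If any third stationary point is accepted, it is complete for PPAD ∩ CPLS. In the black-box model, therefore, neither problem reduces to local search, and neither is as hard as finding a Brouwer fixed point. The upper bound rests on a proof of the planar theorem that needs neither connectivity nor counting.

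## 1 Introduction

Many objectives in machine learning are not concave, and few tools describe their global structure. One is the Mountain Pass Theorem [2]. It implies that an objective with suitable boundary behavior has only one local maximum if all of its stationary points are strict local maxima. Criteria of this kind have a history in likelihood theory [3]. Larsson and Ugander [1] applied the theorem to the non-concave M-step of a sparse mixture model, and anticipated wider use in the theory of learning algorithms.

This raises the question of what algorithmic content the theorem has. Suppose two runs of an optimizer return different strict local maxima. The theorem, in the form of [1, Lemma 3], says that some stationary point is not a strict local maximum. How hard is it to find one?

Numerical methods for this task have been studied [4, 5], and the complexity of several neighboring tasks is known. Finding a Brouwer fixed point is PPAD-complete, already in the plane [6, 7]. Finding a point where gradient descent stops in a square is complete for PPAD ∩ PLS [8]. Unconstrained stationary points and constrained second-order stationary points are PLS-complete [9, 10]. The optimization results do not answer our question, because they accept a local optimum as a solution, and here two are supplied with the input.

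In this work we settle the question for two variables, the first case that bisection does not solve. For functions given by programs, and at exponential precision, the problem is complete for PPADS ∩ CPLS. Asking only for a third stationary point gives PPAD ∩ CPLS. The class CPLS comes from bounded arithmetic [11], and we know of no earlier problem from analysis or optimization that is complete for either intersection.

Section 2 defines the problems and classes. Section 3 treats one coordinate as time and replaces the function by a discrete object, which we call a film. Section 4 proves the upper bounds, Section 5 proves the matching lower bounds, and Section 6 discusses consequences and limitations.

## 2 Background and preliminaries

### 2.1 The mountain pass problems

A *landscape* consists of a $C^3$ function $f$ on $[0,1]^2$, distinct points $a,b$, and positive rationals $B\ge1$, $\mu$, $\delta$ written in binary, with the following properties.

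- The function and its first three derivatives are bounded by $B$ in operator norm.
- On each side of the square, the inward normal derivative is at least $\mu$.
- At $a$ and $b$ we have $\nabla f=0$ and $\nabla^2f\preceq-\mu I$.

The second property is a compact counterpart of the boundary condition in [1]. A program with a polynomial clock returns $a$, $b$, and the values of $f,\nabla f,\nabla^2f$ at rational points, to any requested number of digits. Call $x$ *$\delta$-stationary* if $|\nabla f(x)|\le\delta$.

**MOUNTAIN PASS:** Find a $\delta$-stationary $x$ with $\lambda_{\max}(\nabla^2f(x))\ge-\delta$.

**THIRD POINT:** Find a $\delta$-stationary $x$ at distance at least $\mu/(4B)$ from both $a$ and $b$.

The properties of a landscape are a promise. Our upper bounds apply to inputs that satisfy it, and our hard instances satisfy it. All reductions are polynomial-time many-one reductions.

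### 2.2 Classes of total search problems

Write $[N]=\{0,\dots,N-1\}$. Let circuits compute $g:[N+1]\to[N]$ and $g^*:[N]\to[N+1]$. A *lost pigeon* is a $j$ with $g^*(g(j))\ne j$. An *empty hole* is a $y$ with $g(g^*(y))\ne y$. Finding a lost pigeon is complete for PPADS, and finding a lost pigeon or an empty hole is complete for PPAD (see [12, Definition 2.1]).

Equivalently, we are given circuits for a directed graph of in- and out-degree at most one, together with a source. PPADS asks for a sink, and PPAD for a sink or another source [6].

An instance of CPLS [11] has vertices $(i,x)$ with $0\le i\le L$ and $x\in[M]$. Circuits specify a set of colors $C(i,x)\subseteq[m]$ for each vertex, successors $S_i(x)\in[M]$, and colors $u(x)\in[m]$. The task is to find a vertex and a color violating one of the jointly impossible conditions
$$C(0,0)=\emptyset,\qquad C(i+1,S_i(x))\subseteq C(i,x),\qquad u(x)\in C(L,x).\tag{1}$$
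We also write CPLS for the class of problems that reduce to this one.

An intersection of two of these classes has a canonical complete problem: given an instance of a complete problem for each, solve either one.

## 3 Films

Write points as $(s,t)$ and regard $s$ as time. A landscape then becomes a moving graph of a function of $t$.

**Definition 1** *A film consists of heights $h_0(s),\dots,h_J(s)$ for $s\in[0,T]$, linear between integer times, whose rational values at integer times are given by a circuit. The indices are called nodes. We require:*

*(i) No height is constant on a unit interval. At most one pair of nodes is tied at any time, and none at an integer time.*

*(ii) Always $h_0<h_1$ and $h_J<h_{J-1}$. All nodes rise on $[0,1]$ and fall on $[T-1,T]$.*

An interior node is a *ridge* if it is higher than both neighbors, and a *valley* if it is lower than both. A *defect* occurs when a ridge or valley reverses direction, or when two adjacent nodes cross while moving in opposite directions.

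A ridge that turns from rising to falling is a *peak*. A valley that turns from falling to rising is a *pit*. Every other defect is a *saddle*. These notions are invariant under time reversal.

Naive sampling creates false saddles near maxima. The next result removes them.

**Proposition 1** *From a landscape one can construct a film with two known peaks. Every other defect of the film yields a solution of THIRD POINT. Every saddle yields a $\delta$-stationary point with $\lambda_{\max}\ge-\delta$ and $\lambda_{\min}\le\delta$.*

**Proof.** We may assume $\delta\le\min(\mu/2,1)$. Let $c$ be a sufficiently small absolute constant, and put
$$\sigma=\delta/(100B),\qquad \eta=c\delta\sigma,\qquad \tau=1/T\le c\eta\delta/B^2.$$

We first mark the well-conditioned extrema. At each point of a coarse grid of spacing $\sigma$, test numerically whether the Hessian is definite with margin $\delta/2$. If so, $f$ is strongly concave or convex, with margin $\delta/4$, within distance $20\sigma$. Optimize it within distance $2\sigma$, and accept if the computed gradient at the result is below $c\delta\tau$.

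Each accepting grid point locates one extremum, and two of them locate the same extremum exactly when they are within $5\sigma$ of each other. We use the result from the lexicographically first one, rounded to the fine grid of spacing $\tau$, as the *mark* $z^*=(s^*,t^*)$ of that extremum. Every extremum with margin $3\delta/4$ gets one mark, within distance $\tau$. Marks are more than $10\sigma$ apart, and those near a given point can be found in polynomial time.

Fix a piecewise polynomial $C^3$ cutoff $\beta$ equal to $1$ on the unit disc and to $0$ outside the disc of radius $2$. Subtract
$$\eta\,|s-s^*|\,\beta((x-z^*)/\sigma)$$
from $f$ at each marked maximum, and add it at each marked minimum. Sample the result on the fine grid with error at most $c\delta\tau^2$.

We rescale and round so that $h_j(k)$ is an integer with the parity of $k$. We then add $j\epsilon+j^2\epsilon^2+j^3\epsilon^3$, where $\epsilon$ is sufficiently small and has polynomial bit length. No velocity vanishes and no tie occurs at an integer time. Two simultaneous ties would give a nontrivial linear dependence among at most four distinct vectors $(1,j,j^2,j^3)$, which is impossible. Thus (i) holds, and (ii) follows from the boundary condition.

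The difference quotients of the samples are within $O(\eta)$ of the partial derivatives of $f$. At a defect, the quotients in both directions change sign within distance $O(\tau)$. Hence $|\nabla f|=O(\eta)\le\delta$ there.

Suppose that $\nabla^2f\preceq-\delta I$ at a defect. There is then a marked maximum within distance $O(\eta/\delta)<\sigma/2$, so the sampled function near the defect is $f-\eta|s-s^*|$. It follows that $|\partial_tf|=O(B\tau)$, and the defect is within $O(B\tau/\delta)$ of the curve $\partial_tf=0$.

By concavity, $\partial_sf$ decreases along this curve, and it vanishes at the maximum. Since $B^2\tau/\delta\le c\eta$, the nodes at the defect rise before $s^*$ and fall after $s^*$. The defect is therefore a reversal at time $s^*$. The samples at that time are strictly concave near the maximum, with one ridge and no valley. The same estimate shows that this ridge does reverse. So the only defect near this maximum is a single peak, whose location we can compute.

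Likewise, a defect with $\nabla^2f\succeq\delta I$ is a pit. This proves the claim about saddles. Finally, $\nabla^2f\preceq-\delta I$ within distance $\mu/(2B)$ of $a$ and $b$. The only defects within $\mu/(4B)$ of these points are thus their own two peaks. $\square$

## 4 Finding a pass

Throughout this section we fix a film with two known peaks. The first lemma is a form of the usual index argument.

**Lemma 1** *Finding a saddle is in PPADS, and finding a third defect is in PPAD.*

**Proof.** Cut the history of each node at integer times and at its crossings with its neighbors. Keep the pieces on which it is a falling ridge or a falling valley. Orient ridges forward in time and valleys backward.

When two adjacent falling nodes cross, either an extremum passes from one to the other, or a ridge and a valley are born or die together. In each case one piece enters the event and one leaves, and we join them. We also join pieces across an integer time at which the node keeps falling.

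No piece meets time $0$. At time $T$, continue each ridge leftward, node by node, down to the next valley. The leftmost ridge arrives at node $0$ instead, and we join that end to the piece starting at the first known peak.

This graph is locally computable and has in- and out-degree at most one. Its sources and sinks lie at defects. Peaks and pits only start pieces, so every sink lies at a saddle. The second known peak is a source, and the first no longer is. $\square$

The second argument pairs ridges with valleys. Add nodes $-1$ and $J+1$ of height $-\infty$. An *epoch* is a maximal open time interval containing no tie and no integer time.

Within an epoch, take nodes $r,v$ with $h_r>h_v$. Let $W$ be the maximal interval of nodes that contains $r$ and has all its heights in $[h_v,h_r]$. We call $(r,v)$ a *bar* if

- $v\in W$,
- the node $p$ just outside $W$ on the side of $r$ is below $h_v$, and
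- the node $q$ just outside $W$ on the side of $v$ is above $h_r$.

The nodes then occur in the order $p,r,v,q$ or its reverse, with $r$ a ridge and $v$ a valley. Bars are the persistence pairs of the profile. Their evolution has been studied through vineyards [13] and through decompositions of Legendrian fronts [14].

Call a bar *mixed* if $r$ and $v$ move in opposite directions. Its *size* is the infimum of $h_r-h_v$ over the epoch. We use the following observation twice.

> $(*)$ Suppose a rising node $x$ overtakes a non-adjacent falling node $r$, and all nodes between them are lower. Let $u$ be the lowest of these. Suppose that on both outer sides the heights drop below $h_u$ before reaching $h_r$. Then some mixed bar has size less than the value of $h_r-h_u$ at the crossing.

Indeed, $(x,u)$ is a bar just before the crossing and $(r,u)$ is a bar just after it. The first is mixed if $u$ falls, and the second is mixed if $u$ rises. In either case the mixed bar shortens as we move away from the crossing.

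**Lemma 2** *A film with two peaks has a saddle or a mixed bar.*

**Proof.** Assume there is no saddle. Every ridge $r$ other than the highest belongs to a bar. To find it, look on each side that has a higher node, take the lowest node before the first higher one, and let $v$ be the higher of these candidates.

If one of the peaks is not the highest node at its time, it therefore belongs to the same bar $(r,v)$ in both adjacent epochs. Since $v$ does not turn from rising to falling, the bar is mixed in at least one of them.

Otherwise the peaks occur at different times. The highest node falls just after the earlier peak and rises just before the later one. Consider the first intervening change from falling to rising. As it is not a saddle, it is a crossing of non-adjacent nodes, and $(*)$ applies. $\square$

The next lemma is the key to the upper bound.

**Lemma 3** *In a film without saddles, for every mixed bar there is a mixed bar of smaller size.*

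**Proof.** Let $(r,v)$ be mixed. By time reversal, assume that $r$ falls and $v$ rises. The size is then the value of $h_r-h_v$ at the end of the epoch, which is not time $T$ because $v$ rises. If the same pair is a bar in the next epoch, with the same directions, we are done.

This is the case at an integer time, since a reversal of $r$ or $v$ would be a saddle. It is also the case at a crossing that involves neither node. If $r$ crossed $v$, condition (i) would force them to be adjacent, again giving a saddle.

It remains to treat a crossing of $r$ with a third node $x$. The case of $v$ follows by negating heights, since below we only use that the two added nodes lie outside every finite range. If $x\notin W\cup\{q\}$, the bar persists. There are three other cases.

*(a) The node $x$ lies between $v$ and $q$.* The bar persists, with $x$ in place of $q$.

*(b) The node $x$ lies between $p$ and $v$.* After the crossing, $(x,v)$ is a bar. If $x$ falls, this bar is mixed and smaller. If $x$ rises, it is not adjacent to $r$, since there are no saddles. The lowest node $u$ between them satisfies $h_u>h_v>h_p$, so $(*)$ applies and gives a smaller mixed bar.

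*(c) The node $x$ is $q$.* It passes below a falling node, so it falls too. After the crossing, continue past $q$ to the first node whose height is outside $[h_v,h_r]$. If that node is above the range, $(r,v)$ is still a bar. If it is below, then $(q,v)$ is a bar, with $r$ as the higher node beyond $v$. Either bar is mixed and smaller. $\square$

A mixed bar of least size thus forces a saddle. This gives our first main result.

**Theorem 1** *For landscapes as in Section 2.1, MOUNTAIN PASS is in PPADS ∩ CPLS, even if the output must also satisfy $\lambda_{\min}\le\delta$. THI​RD POINT is in PPAD ∩ CPLS.*

The proof uses the following characterization. Buss's theory $T_2^2$ includes the least number principle for bounded $\exists\forall$ formulas over polynomial-time predicates.

**Lemma 4 (Krajíček, Skelley and Thapen)** *Every NP search problem whose totality is provable in $T_2^2$ reduces to CPLS. This also holds relative to an oracle.*

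**Proof.** See [11]. $\square$

**Proof of Theorem 1.** By Proposition 1 and Lemma 1, it suffices to show that finding a saddle in a film with two peaks is in CPLS. A violation of Definition 1 has a short witness, and we accept such witnesses as additional solutions. This gives an NP search problem on arbitrary circuits. We check that Lemmas 2 and 3 prove its totality in $T_2^2$.

An event is specified by an integer time and at most two nodes. The next event, the lowest or highest node of an interval, and the first node outside a range all exist by minimization of polynomial-time functions. The first change of direction in Lemma 2 exists by $\exists\forall$ minimization.

A mixed bar is specified by two events and the nodes $p,r,v,q$. Its validity is a bounded universal statement: no event lies between the two, and every node strictly between $p$ and $q$ has height in $[h_v,h_r]$. Sizes are rationals of polynomial bit length, so scaling and rounding embeds them into the integers in strict order. A mixed bar of least size therefore exists by one more $\exists\forall$ minimization. Everything else is a finite case analysis, and Lemma 4 applies. $\square$

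## 5 Constructing hard landscapes

Fix a pigeonhole instance $(g,g^*)$ and a CPLS instance. We build a landscape whose additional stationary points reveal a solution to one of them.

### 5.1 Words and moves

A *letter* is an integer height with an arrow, written $h^\uparrow$ or $h^\downarrow$. A *word* is a sequence of letters in which neighbors with opposite arrows have different heights. An interior letter is *idle* if it equals one of its neighbors, or if its height lies strictly between theirs. There are three moves.

**(M1)** Move one letter in the direction of its arrow, without reaching or passing the height of a neighbor with the opposite arrow.

**(M2)** Replace an idle letter by another letter that is idle in that position.

**(M3)** Replace $(-1)^\uparrow\,0^\uparrow\,1^\uparrow\,0^\uparrow\,(-1)^\uparrow$ by $(-1)^\uparrow\,0^\downarrow\,1^\downarrow\,0^\downarrow\,(-1)^\uparrow$.

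A *script* is a sequence of words of equal length, with heights in $[-H,H]$, whose first and last words have only upward arrows. Each step makes a move, does nothing, or is *faulty*, in which case it may change the word arbitrarily. Lengths and heights may be exponential, but each letter and the type of each step must be computable in polynomial time.

**Lemma 5** *From a script with a designated (M3) step one can construct a landscape with the following properties. Each (M3) step creates a strict local maximum, and the designated one creates $a$. Every $\delta$-stationary point either identifies a faulty step, or has $\nabla^2f\prec-\delta I$ and lies at distance less than $\mu/(4B)$ from $b$ or from the maximum of an identifiable (M3) step.*

**Proof.** Add a fixed letter $(-H-1)^\uparrow$ at each end, and number the positions $0,\dots,J$. Give each of the $T$ steps three units of time, and let $\eta=1/(100T)$. At a time $s$ between steps, $h^\uparrow$ has real height $h+\eta s$ and $h^\downarrow$ has real height $h-\eta s$. Letters not involved in a step follow the same formulas throughout it. In (M1) and in faulty steps, the changed letters move linearly.

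In a nontrivial (M2), the two neighbors have different heights. During the first unit the letter follows its old arrow. If it starts level with a neighbor, it moves at speed $\eta/2$ or $2\eta$, whichever puts it strictly between the neighbors. Otherwise it moves at speed $\eta$. The third unit is defined in the same way for the new letter, backward from the end of the step. In the second unit we interpolate linearly, so the letter stays between its neighbors with gaps of at least $\eta/2$.

In (M3), the three middle letters rise at speed $\eta$ for one unit and fall at speed $\eta$ for one unit. They then fall together to their prescribed heights.

After the script, we use one unit to raise each position $j$ to height $H+J-|j-1|$. All positions then rise at speed $\eta$ for one unit, and fall at that speed for another. The apex of this reversal will be $b$. We call it, and the apex of each (M3) reversal, a *summit*.

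Let $F(s,t)$ interpolate these heights linearly in $t$. Let $V=O(H+J)$ bound all speeds, and put $\rho=\eta/(100V)$. Consider an axis-parallel square of side $2\rho$ that meets no faulty step and no summit. We claim that
$$\text{one of }\ \pm\partial_sF,\ \pm\partial_tF\ \text{ is at least }\eta/4\text{ almost everywhere on the square.}\tag{2}$$

Call a position *loose* if, during the square's time range, it is in the second unit of its (M2) move or takes part in a reversal. A loose position differs from both neighbors by at least $\eta/4$ throughout that range, and lies between them unless it is an apex. Every other position moves in one direction at speed at least $\eta/2$.

Suppose the square meets the line $t=j$. If $j$ is loose, (2) holds for $\partial_tF$ up to sign. Otherwise it holds for $\partial_sF$ up to sign, by the choice of $\rho$.

Now suppose the square lies between two positions. If neither is loose and they move in the same direction, use $\partial_sF$. Otherwise their heights differ by at least $\eta/4$, and we use $\partial_tF$. This proves (2).

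Convolve $F$ in each variable with the probability density proportional to $(1-u^2/\rho^2)_+^4$, and trim half a unit from each side of the domain. The result $f$ is $C^3$, piecewise polynomial and computable in polynomial time, with exponentially bounded derivatives. Its gradient points inward on the boundary.

By (2), $|\nabla f|\ge\eta/4$ except within $\rho$, in each coordinate, of a faulty step or a summit. Near a summit $(s_0,t_0)$,
$$f=\text{const}-A(t-t_0)-\eta A(s-s_0),$$
where $A$ is the smoothed absolute value. Its derivative is odd and nondecreasing, and $A''=\Theta(1/\rho)$ on $[-\rho/2,\rho/2]$. For small $\delta$, the $\delta$-stationary points there lie within $O(\delta\rho/\eta)$ of the summit and have uniformly negative definite Hessian. Rescale to the unit square, and choose $B$, then $\mu$, then $\delta$, all of polynomial bit length. $\square$

It remains to write a script. It will consist of a bounded number of nested loops with fixed ranges, with skipped operations padded by steps that do nothing. A step number then determines all loop counters. Each operation below specifies its intermediate words from those counters and a bounded number of evaluations of the input circuits, which gives the required local computability.

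### 5.2 Colored wires

By adding unused colors, assume that $m$ is a positive multiple of $8$. Put $n=2N$, $H_i=n+2-i$ for $0\le i\le n$, and $H=H_0$. Define three letters for each $i$:

| | $\ell_i$ | $d_i$ | $e_i$ |
|---|---|---|---|
| $i$ even | $(-H_i)^\uparrow$ | $(-1)^\uparrow$ | $H_i^\uparrow$ |
| $i$ odd | $H_i^\downarrow$ | $1^\downarrow$ | $(-H_i)^\downarrow$ |

For $X\subseteq[m]$, let $R_i$ be the run of $m$ letters whose $y$th letter is $\ell_i$ if $y\in X$ and $d_i$ otherwise. The *wire* with colors $X$ is the word
$$H^\uparrow\;R_0\,R_1\cdots R_n\;e_n\cdots e_1\,e_0.\tag{3}$$

Our words are rows of *cells* of this length, with a separator $(-H)^\uparrow$ between consecutive cells and at both ends. A cell either holds a wire or is *empty*, meaning filled with $H^\uparrow$.

**Lemma 6** *Moves (M1) and (M2) suffice to:*

*(a) remove a color from a wire;*

*(b) create any wire in an empty cell;*

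*(c) delete a wire, given one of its colors;*

*(d) move a wire into an adjacent empty cell.*

**Proof.** (a) Move the relevant letter of each run from $\ell_i$ to $d_i$. This follows its arrow. Any neighbor with the opposite arrow has height of the opposite sign, so (M1) applies.

(b) By (a), it suffices to create the wire with all colors. In *stage $i$*, the runs $R_0,\dots,R_i$ and the letters $e_i,\dots,e_0$ are in place, and the space between them is filled with $e_i$.

To reach stage $0$, copy the left separator through the end of $R_0$ by (M2), and raise the first letter of the cell back to $H$.

To pass from stage $i-1$ to stage $i$, overwrite the filler with $\ell_i$ from left to right. Each overwritten letter equals its right neighbor. The first new letter lies strictly between $\ell_{i-1}$ and $e_{i-1}$, and each later one equals its left neighbor. These are therefore (M2) moves. Then move the copies to the right of $R_i$ to $e_i$ by (M1).

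(c) Remove all colors but the given one, and copy the remaining $\ell_i$ outward through each run. Each overwritten $d_i$ is idle: it either equals its outer neighbor, or lies strictly between $\ell_i$ and a letter of the opposite sign. The wire now has all colors.

To undo stage $i\ge1$, move the letters of $R_i$ to $e_i$, which (M1) permits because $H_i<H_{i-1}$. Then overwrite the stretch of letters $e_i$ with $e_{i-1}$, from right to left, by (M2). To undo stage $0$, raise $R_0$ to $H$.

(d) Raise the separator between the two cells to $H$. To shift the wire one position to the right, sweep it from right to left, replacing each letter but the first by its left neighbor. Each replaced letter equals its right neighbor at that moment. Repeat until the wire reaches the next cell.

To restore the separator, copy the separator on the left across the vacated cell, and raise the intermediate copies back to $H$. A move to the left is symmetric. $\square$

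In planar reductions, crossings between identical paths are removed by reconnecting the paths [7]. Our wires have different colors, and we cannot even tell efficiently whether a wire has any color. They can nevertheless cross. Designate every $(2m+2)$th cell as a *site*, and leave the other cells empty.

**Lemma 7** *Moves (M1) and (M2) suffice to exchange the contents of any two sites.*

**Proof.** It suffices to treat neighboring sites, since we can carry one item to the other and carry the other back. If a site is empty, use Lemma 6(d). Otherwise bring the wires $X,Y$ into adjacent cells. Regard these cells and the next $2m$ cells as pairs numbered $0,\dots,m$. Put
$$X_c=X\cup(Y\cap[c]),\qquad Y_c=Y\cup(X\cap[c]).$$

For $c=0,\dots,m-1$, we start with $(X_c,Y_c)$ in pair $c$.

- If $c\notin X\cup Y$, move both wires to pair $c+1$.
- If $c\in X\cup Y$, one wire has the known color $c$. Delete it, move the other into its cell, and recreate the deleted wire on the opposite side. Pair $c$ now holds $(Y_c,X_c)$. Create $(X_{c+1},Y_{c+1})$ in pair $c+1$.

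Thus a processed pair $c$ holds $(Y_c,X_c)$ if $c\in X\cup Y$, and is empty otherwise. Since $X_m=Y_m$, the last pair already holds $(Y_m,X_m)$.

Now let $c$ decrease from $m-1$ to $0$, starting each time with $(Y_{c+1},X_{c+1})$ in pair $c+1$. If $c\in X\cup Y$, both wires have color $c$, and we delete them. Otherwise we move them back to pair $c$. In both cases pair $c$ holds $(Y_c,X_c)$ and all later pairs are empty. We end with $(Y,X)$, and return the second wire to its site. $\square$

### 5.3 Hiding the pass

The pigeonhole instance lets $N$ copies of an object absorb one more. This use of a purported injection comes from Göös et al. [15], and Davis and Robere [16] proved a colored version of their intersection theorem. Call a list of $N$ sites a *shelf*.

**Lemma 8** *Suppose that the contents of sites can be exchanged, that a shelf is filled with copies of an object, and that there are one further copy and $N+1$ spare empty sites. Then the further copy can be removed and the shelf restored, using exchanges, one faulty step for each lost pigeon, and one creation of the object for each empty hole.*

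**Proof.** Move all $N+1$ copies to the spare sites. For each $j$ in turn, move copy $j$ to shelf site $g(j)$ if $g^*(g(j))=j$, and otherwise erase it by a faulty step.

Before iteration $j$, shelf site $y$ is occupied exactly when $g(g^*(y))=y$ and $g^*(y)<j$. Hence no collision occurs, and the contents are locally computable. The sites left vacant are the empty holes, and we fill them. $\square$

**Theorem 2** *For landscapes as in Section 2.1, MOUNTAIN PASS is complete for PPADS ∩ CPLS, and THIRD POINT is complete for PPAD ∩ CPLS.*

**Proof.** Membership is Theorem 1. For hardness, allocate a shelf to every CPLS vertex, together with $N+1$ spare sites. Begin with all cells empty.

*Creating the maximum $a$.* Create a wire without colors on the shelf of $(0,0)$. Its part $R_0\cdots R_n$ consists of $N$ runs of $1^\downarrow$ in a background of $(-1)^\uparrow$. By (M2), shrink each of these runs to its first letter, and call such a letter a *particle*.

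Within this part of the wire, take every fourth position, other than the first, as a site for particles. There are at least $2N+2$ such sites, and the $N$ occupied ones form a shelf. A particle moves one position by two (M2) moves. As particles are identical, exchanging neighboring sites requires either such a motion or nothing. A new particle is created by raising three background letters, applying (M3), and restoring the two letters $0^\downarrow$ by (M2).

Create one additional particle, and designate its (M3) step. Absorb it by Lemma 8, and expand the particles back into runs. We again have exactly one wire without colors. Each faulty step so far names a lost pigeon, and each undesignated (M3) step names an empty hole.

*Removing the wire.* Give the wire the colors $C(0,0)$, using one faulty step for each color added. Such a step names a violation of the first condition in (1). Fill all remaining sites on the shelf of each vertex $(i,x)$ with wires of colors $C(i,x)$.

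Now process the vertices with $i<L$ in lexicographic order. For each wire on the shelf of $(i,x)$, change its colors to $C(i+1,S_i(x))$, one color at a time. Removing a color is allowed by Lemma 6(a). Adding one is a faulty step that names a violation of the second condition.

Then absorb the wire into the shelf of $(i+1,S_i(x))$, by Lemmas 7 and 8. The creations needed here use Lemma 6(b), and so involve no (M3) step. Between absorptions, processed sites are empty and all other shelf sites have their original contents.

Finally, delete each wire on the shelf of $(L,x)$ by Lemma 6(c), using the color $u(x)$. If that color is absent, erase the wire by a faulty step, which names a violation of the third condition. All cells are now empty, so we have a script.

*Reading off a solution.* Apply Lemma 5. A solution of MOUNTAIN PASS identifies a faulty step, and hence a lost pigeon or a CPLS solution. A solution of THIRD POINT identifies one of these or an undesignated (M3) step, and hence possibly an empty hole instead. These are the solutions of the canonical complete problems for the two intersections. $\square$

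## 6 Discussion

We have determined the complexity of the planar Mountain Pass Theorem in the form used in [1]. By Theorems 1 and 2, the answer is the same if the output must be a pass in the geometric sense, excluding strict local minima as well.

Our reductions use their input circuits only as oracles, so known separations transfer.

**Corollary 1** *In the black-box model, neither MOUNTAIN PASS nor THIRD POINT is in PLS, and neither is PPAD-hard.*

**Proof.** PPAD has no black-box reduction to CPLS, by the bounded-depth lower bounds for the pigeonhole principle (see [12, Corollary 9.5]). Theorem 1 gives the second claim.

For the first, consider the task of solving either the PPAD pigeonhole problem of Section 2.2 or a lost pigeon problem with $2N$ pigeons and $N$ holes. The latter is provably total in $T_2^2$ [17], so this task is in PPAD ∩ CPLS and reduces to both of our problems. The two pigeonhole principles can fail simultaneously in an infinite structure. The search problem of an existential first-order principle with that property has no black-box reduction to PLS [18]. $\square$

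In this model, then, a third stationary point in the plane is strictly harder to find than a first one [8], and strictly easier than a Brouwer fixed point [7]. The proofs suggest why. A mixed bar carries a quantity that can always be decreased, which a general vector field does not provide. But recognizing a bar requires a statement about every node of a long interval. In CPLS, the counterexamples to such statements are the colors.

The results have three limitations. The lower bounds concern functions given by programs, and say nothing against the M-step of [1], which has a unique stationary point under the hypotheses of that paper. They also require exponential precision, since a grid search suffices when $B/\min(\mu,\delta)$ is polynomial. Finally, the CPLS upper bound uses the linear order of the nodes in a slice, and we claim it only in the plane.
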